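# A comparison proof of convergence for the first-order Eulerian–Lagrangian adjoint scheme in one space dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of the convergence theorem of Chertock, Herty and Kurganov for the first-order version of their adjoint scheme. The setting is theirs: a one-dimensional scalar conservation law with a strictly convex flux and no source term, bounded convergent forward approximations satisfying a discrete one-sided Lipschitz condition, consistently discretized Lipschitz terminal data, and a CFL condition. We average a monotone solution of the adjoint equation over a widening interval to the right or to the left of each point. The two averages are approximate barriers for the scheme, and the maximum principle gives locally uniform convergence together with an error bound. We also deduce their result on the gradient of a smoothed cost functional, for one-sided Lipschitz initial data and the modified Lax–Friedrichs scheme with a fixed viscosity parameter.

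**Keywords** Optimal control · Scalar conservation laws · Reversible solutions · Discrete maximum principle

## 1 Introduction

Consider the minimization of a terminal cost over the initial data of the conservation law

$$u_t+f(u)_x=0,\qquad u(x,0)=u_0(x),\qquad x\in\mathbb R,\quad 0<t<T, \tag{1.1}$$

where $f\in C^2(\mathbb R)$, $f''\ge c>0$, and $u$ is the entropy solution. A descent direction is obtained from the adjoint problem

$$p_t+v\,p_x=0,\qquad p(x,T)=p_T(x), \tag{1.2}$$

with $v=f'(u)$. When $u$ has shocks, (1.2) may have many Lipschitz solutions. The relevant one is the reversible solution of Bouchut and James [2]. A numerical method has to select it while knowing $v$ only through an approximation of $u$.

Chertock, Herty and Kurganov [4, Theorem 5.1] proved that the first-order version of their Eulerian–Lagrangian method does so. They rewrite the scheme in terms of auxiliary interface velocities, prove that these converge, and establish a one-sided Lipschitz condition (OSLC) for them by examining six cases. They then invoke a general theorem of Ulbrich [14, Theorem 6.3.4], which follows the work of Gosse and James [7]. That theory bounds the difference quotients of the discrete solution, extracts a convergent subsequence and identifies its limit. Discontinuous terminal data were treated later in [13].

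Other approaches are available when the scheme is built from the exact velocity. Delarue, Lagoutière and Vauchelet [6] obtained the order $1/2$ for the upwind discretization of the dual continuity equation by comparing a Markov chain with the Filippov flow. Camilli, Festa and Marzufero [3] used the viscosity solutions of Lions and Seeger [10] to prove convergence of semi-Lagrangian schemes when $\Delta x/\Delta t\to0$.

In this paper, we prove [4, Theorem 5.1], under its original hypotheses, by one application of the discrete maximum principle. A reversible solution is a difference of two solutions that are nondecreasing in $x$. If $q$ is such a solution, then

$$\int_1^2 q\big(x\pm s\,\ell(t),t\big)\,ds$$

are approximate barriers for the scheme, provided that $\ell$ grows at a rate dictated by the OSLC. The argument needs no auxiliary velocities, no regularity or compactness of the discrete adjoint, and no flow of a discontinuous field. It also gives uniqueness of the reversible solution and an error bound.

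The ingredients have precedents. The decomposition into monotone solutions is from [2]. The closest idea is that of Lions and Seeger [11], who use one-sided mollifiers to give a sign to commutators, for the continuous equation with increasing velocities. Comparing a monotone scheme with smoothed subsolutions is a standard device, see Krylov [9]. A square-root stability estimate for the exact flows is due to Bianchini and Gloyer [1]. Our contribution is the barrier above and the resulting proof for the scheme.

Section 2 recalls reversible solutions and Sect. 3 describes the scheme. The main theorem is proved in Sect. 4.1, using only standard real analysis. In Sect. 4.2, we derive the gradient result [4, Theorem 5.2] from it and from classical facts about (1.1).

## 2 The adjoint equation

Let $v\in L^\infty(\mathbb R\times(0,T))$. A *solution* is a locally Lipschitz function on $\mathbb R\times[0,T]$ that satisfies $p_t+vp_x=0$ almost everywhere. We call it *monotone* if it is nondecreasing in $x$, and *reversible* if it is a difference of two monotone solutions. This is one of the equivalent descriptions of reversibility in [2]; see Remark 2.1. For completeness, we include the usual existence proof.

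**Lemma 2.1** *Suppose that $v_x\le\alpha(t)$ in the sense of distributions, where $0\le\alpha\in L^1(0,T)$, and that $p_T$ is Lipschitz. Then (1.2) has a reversible solution $p=q_1-q_2$ whose monotone parts $q_1,q_2$ are globally Lipschitz.*

*Proof* Write $p_T(x)=(p_T(x)+L_0x)-L_0x$, where $L_0$ is the Lipschitz constant of $p_T$. It suffices to construct a globally Lipschitz monotone solution for nondecreasing Lipschitz data $g$.

Extend $v$ by zero in time and let $v_k$ be its mollifications. Let $X_k(x,t)$ be the position at time $T$ of the trajectory of $v_k$ through $(x,t)$. Then $0<\partial_xX_k\le e^{\|\alpha\|_{L^1}}$. Hence the functions $g(X_k)$ are monotone solutions for the velocities $v_k$, and they are uniformly Lipschitz in $(x,t)$. A subsequence converges locally uniformly, with weak-$*$ convergence of the derivatives in $L^\infty$. Since $v_k\to v$ in $L^1_{\rm loc}$, the limit is the required solution. ∎

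*Remark 2.1* The original definition in [2] requires $p$ to be locally constant on $\{e\ne0\}$ for every solution $e$ with $e(\cdot,T)=0$. At most one solution of (1.2) has this property, as one sees by taking for $e$ the difference of two of them. Every monotone solution $q$ has it. Indeed, for $\varphi=t\,(R+t\|v\|_\infty-|x|)^+$, integration by parts (after smoothing $q$) gives

$$0=\iint\big[(\varphi|e|)_t\,q_x-(\varphi|e|)_x\,q_t\big]\,dx\,dt=\iint q_x\,|e|\,(\varphi_t+v\varphi_x)\,dx\,dt .$$

Since $\varphi_t+v\varphi_x\ge(R-|x|)^+$ and $R$ is arbitrary, $q_x=q_t=0$ a.e. on $\{e\neq0\}$. Thus the solution of Lemma 2.1 is also the unique reversible solution in the original sense.

## 3 Numerical method

Let $x_j=j\Delta x$ and $t^n=n\Delta t$, where $N\Delta t=T$ and $\lambda=\Delta t/\Delta x$ is fixed. A tilde denotes the piecewise constant extension of a grid function to the cells $[x_{j-\frac12},x_{j+\frac12})\times[t^n,t^{n+1})$. At $t=T$, it takes the values of level $N$.

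Given approximations $\overline u_j^n$ of $u$, put $a_j^n=f'(\overline u_j^n)$. The adjoint scheme [4, (5.14)–(5.18)] is

$$p_j^n=(S^np^{n+1})_j:=(1-\lambda|b_j^n|)\,p_j^{n+1}+\lambda|b_j^n|\,p_{j+\operatorname{sgn}b_j^n}^{n+1}, \tag{3.1}$$

where

$$b_j^n=\frac{a_j^n}{1-\lambda D_j^n},\qquad D_j^n=\begin{cases}(a_{j+1}^n-a_j^n)^+,&a_j^n\ge0,\\ (a_j^n-a_{j-1}^n)^+,&a_j^n<0.\end{cases} \tag{3.2}$$

It is used under the CFL condition

$$\lambda|a_j^n|\le\tfrac14\qquad\forall j,n. \tag{3.3}$$

The denominator in (3.2) is then at least $1/2$, so that

$$\lambda|b_j^n|\le\tfrac12,\qquad |b_j^n-a_j^n|=\frac{\lambda|a_j^n|\,D_j^n}{1-\lambda D_j^n}\le\tfrac12D_j^n. \tag{3.4}$$

In particular, $(S^np^{n+1})_j$ is a convex combination of two neighboring values. It is the value at $x_j+b_j^n\Delta t$ of the piecewise linear interpolant of $p^{n+1}$.

## 4 A convergence analysis

### 4.1 Convergence of the adjoint scheme

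The hypotheses of [4] on the forward approximations are the following, for all sufficiently small $\Delta x$.

**(A1)** $\|\widetilde u\|_\infty\le M_u$, and $\widetilde u(\cdot,t)\to u(\cdot,t)$ in $L^1_{\rm loc}(\mathbb R)$ for each $t\in[0,T]$ as $\Delta x\to0$.

**(A2)** $\overline u_{j+1}^n-\overline u_j^n\le\lambda\int_{t^n}^{t^{n+1}}\mu(s)\,ds$ for all $j,n$, with a fixed $\mu\in L^1(0,T)$.

Set $\alpha=\lambda^2\mu^+\max_{|\xi|\le M_u}f''(\xi)$ and $A=\|\alpha\|_{L^1}$, and let $\alpha^n$ be the mean of $\alpha$ over $(t^n,t^{n+1})$. Since $f'$ is increasing, (A2) gives

$$a_{j+1}^n-a_j^n\le\alpha^n\Delta x,\qquad \alpha^n\ge0,\qquad \sum_{n=0}^{N-1}\alpha^n\Delta t\le A. \tag{4.1}$$

The proof rests on the following estimate, in which $a_j^n$ and $v$ need not come from a conservation law.

**Lemma 4.1** *Let the numbers $a_j^n$ satisfy (3.3) and (4.1). Let $v$ be bounded, and let $p=q_1-q_2$ be a reversible solution of (1.2) with monotone parts $q_1,q_2$. For $R>0$, put*

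$$R'=R+T/\lambda+2,\qquad \Omega=[-R',R']\times[0,T],\qquad \eta=\Delta x+\|\widetilde a-v\|_{L^1(\Omega)},$$

*and let $L$ bound $\partial_xq_1$ and $\partial_xq_2$ on $\Omega$. If $\eta\le e^{-6A}$, then every solution of (3.1) satisfies*

$$|p_j^n-p(x_j,t^n)|\le\max_{|x_i|\le R'}|p_i^N-p_T(x_i)|+2CL\sqrt\eta \tag{4.2}$$

*for $|x_j|\le R$ and $0\le n\le N$, where $C=2e^{3A}+1+T/\lambda$.*

*Proof* Let $q$ be $q_1$ or $q_2$, and let $q_j^n$ solve (3.1) with $q_j^N=q(x_j,T)$. The scheme is linear and takes convex combinations of neighboring values. It is therefore enough to show that, for $\sigma=\pm1$,

$$\sigma\big(q(x_j,t^n)-q_j^n\big)\le CL\varepsilon,\qquad \varepsilon:=\sqrt\eta .$$

*The barrier.* Define

$$\ell(t)=\varepsilon\exp\Big(3\int_0^t\widetilde\alpha(s)\,ds\Big),\qquad Q(x,t)=\int_1^2q\big(x+\sigma s\ell(t),t\big)\,ds .$$

Then $\Delta x\le\varepsilon\le\ell\le e^{3A}\varepsilon\le1$. Since $0\le q_x\le L$ on $\Omega$ and $Q_x=\sigma[q(x+2\sigma\ell,t)-q(x+\sigma\ell,t)]/\ell$, we have

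$$0\le\sigma(Q-q)\le2Le^{3A}\varepsilon,\qquad |Q_{xx}|\le L/\varepsilon\qquad\text{for }|x|\le R'-2. \tag{4.3}$$

*One time step.* Fix $n<N$ and $j$ with $|x_j|\le R+n\Delta x$. For $s\in[1,2]$ and $t\in(t^n,t^{n+1})$, let

$$z=z(s,t)=x_j+(t-t^n)\,b_j^n+\sigma s\ell(t).$$

By (3.4), the middle term is at most $\Delta x/2$ in size, while $s\ell\ge\Delta x$. Hence $z$ lies in a cell whose index $k$ satisfies $0\le\sigma(k-j)\Delta x\le s\ell+\Delta x$. Summing (4.1) between $j$ and $k$, and using (3.4) again, we get

$$\sigma\big(\widetilde a(z,t)-b_j^n\big)\le\alpha^n\big(s\ell+\tfrac32\Delta x\big)\le3\alpha^ns\ell=s\ell' .$$

This says that $\sigma\big(z_t-\widetilde a(z,t)\big)\ge0$. The map $(s,t)\mapsto(z,t)$ is a diffeomorphism onto a subset of $\Omega$. So the chain rule and the equation for $q$ apply for a.e. $(s,t)$, and

$$\sigma\,\partial_t\big[q(z,t)\big]=q_x(z,t)\,\sigma\big(z_t-v(z,t)\big)\ge-L\,|\widetilde a-v|(z,t).$$

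We integrate in $s$ and $t$, noting that $|z_s|=\ell\ge\varepsilon$:

$$\sigma\big[Q(x_j,t^n)-Q(x_j+b_j^n\Delta t,t^{n+1})\big]\le\frac L\varepsilon E^n,\qquad E^n:=\int_{t^n}^{t^{n+1}}\!\!\int_{-R'}^{R'}|\widetilde a-v|\,dx\,dt .$$

By (4.3), replacing $Q(\cdot,t^{n+1})$ with its linear interpolant changes it by at most $L(\Delta x)^2/\varepsilon$. Thus the values $Q_j^n=Q(x_j,t^n)$ satisfy

$$\sigma\big[Q_j^n-(S^nQ^{n+1})_j\big]\le\frac L\varepsilon\big(E^n+(\Delta x)^2\big). \tag{4.4}$$

*The maximum principle.* Let $m^n$ be the maximum of $\sigma(Q_j^n-q_j^n)$ over $|x_j|\le R+n\Delta x$. Since $S^n$ takes convex combinations, (4.3) and (4.4) give

$$m^N\le2Le^{3A}\varepsilon,\qquad m^n\le m^{n+1}+\frac L\varepsilon\big(E^n+(\Delta x)^2\big).$$

Finally, $\sigma q\le\sigma Q$ and $N\Delta x=T/\lambda$. For $|x_j|\le R$, we conclude that

$$\sigma\big(q(x_j,t^n)-q_j^n\big)\le m^n\le2Le^{3A}\varepsilon+\frac L\varepsilon\Big(\|\widetilde a-v\|_{L^1(\Omega)}+\frac T\lambda\Delta x\Big)\le CL\varepsilon .\qquad∎$$

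We can now prove the main result, [4, Theorem 5.1].

**Theorem 4.1** *Let $f\in C^2(\mathbb R)$ with $f''\ge c>0$, and let $u\in L^\infty(\mathbb R\times(0,T))$ be the entropy solution of (1.1). Assume (A1), (A2) and the CFL condition (3.3). Let $p_T\in Lip(\mathbb R)$, and suppose that $\widetilde p(\cdot,T)\to p_T$ locally uniformly. Then (1.2) with $v=f'(u)$ has exactly one reversible solution $p$. It belongs to $Lip(\mathbb R\times[0,T])$, and the solution of (3.1) satisfies*

$$\widetilde p\to p\quad\text{uniformly on }[-R,R]\times[0,T]\text{ for every }R>0,\text{ as }\Delta t=\lambda\Delta x\to0 .$$

*Proof* By (A1) and dominated convergence, $\widetilde a\to v$ in $L^1(\Omega)$ for every $R$, so that $\eta\to0$. By (4.1),

$$\frac{\widetilde a(x+\Delta x,t)-\widetilde a(x,t)}{\Delta x}\le\widetilde\alpha(t),$$

and in the limit $v_x\le\alpha$ in the sense of distributions. Lemma 2.1 therefore provides a globally Lipschitz reversible solution.

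If $p$ is any reversible solution, the right-hand side of (4.2) tends to zero for every $R$. Since $p$ is continuous, $\widetilde p\to p$ locally uniformly. The limit of $\widetilde p$ is unique, and hence so is $p$. ∎

*Remark 4.1* The consistency condition [4, (5.31)] also asks for uniform bounds on $p_j^N$ and on $|p_{j+1}^N-p_j^N|/\Delta x$. We have not needed them. Under the second bound, convergence of the terminal data pointwise or in $L^1_{\rm loc}$ is automatically locally uniform, so each reading of that condition is covered.

*Remark 4.2* Assumption (A2) places no restriction on downward jumps. Theorem 4.1 thus allows shocks, and the convergence includes the regions whose characteristics enter them.

### 4.2 Convergence of the gradient

Let $\phi_\delta\ge0$ be Lipschitz, with support in $[-\frac\delta2,\frac\delta2]$ and integral one. For $\psi\in C^1(\mathbb R^2)$ and $u_d\in L^\infty(\mathbb R)$, consider

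$$J_\delta(u_0)=\int_0^1\psi\big((\phi_\delta*u)(y,T),(\phi_\delta*u_d)(y)\big)\,dy .$$

Put $G(y)=\partial_1\psi\big((\phi_\delta*u)(y,T),(\phi_\delta*u_d)(y)\big)$. Define $G_\Delta$ in the same way from $\widetilde u$ and the cell averages $\widetilde u_d$ of $u_d$. The exact and discrete terminal data are

$$p_T(x)=\int_0^1\phi_\delta(y-x)\,G(y)\,dy,\qquad p_j^N=\sum_{x_k\in[0,1]}\phi_\delta(x_k-x_j)\,G_\Delta(x_k)\,\Delta x . \tag{4.5}$$

Starting from the cell averages of $u_0$, the forward solution is computed by the modified Lax–Friedrichs scheme

$$\overline u_j^{n+1}=\overline u_j^n-\frac\lambda2\big(f(\overline u_{j+1}^n)-f(\overline u_{j-1}^n)\big)+\frac\gamma2\big(\overline u_{j+1}^n-2\overline u_j^n+\overline u_{j-1}^n\big), \tag{4.6}$$

with a constant $\gamma$ such that

$$\lambda M_1\le\min(\gamma,1-\gamma),\qquad M_1:=\max_{|\xi|\le\|u_0\|_\infty}|f'(\xi)|. \tag{4.7}$$

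We use three classical facts about (1.1) with bounded initial data.

- Entropy solutions are continuous in time with values in $L^1_{\rm loc}$. They obey the maximum principle, are contractive in $L^1$, and have finite speed of propagation [8].
- They satisfy $u_x\le1/(ct)$ [12].
- A consistent, conservative, monotone scheme obeys the maximum principle and converges to the entropy solution in $L^1_{\rm loc}(\mathbb R)$, uniformly for $t\in[0,T]$ [5]. (Integrability of $u_0$ is not needed, by finite speed of propagation.)

**Theorem 4.2** *Let $f\in C^2(\mathbb R)$ with $f''\ge c>0$, and let $u_0\in L^\infty(\mathbb R)$ with $(u_0)_x\le K$. Let $\widetilde u$ be computed by (4.6) and $\widetilde p$ by (3.1), (4.5), under conditions (3.3) and (4.7). Let $p$ be the reversible solution of (1.2) with $v=f'(u)$ and $p_T$ from (4.5). Then $J_\delta$ is Fréchet differentiable at $u_0$ as a function on $L^\infty(\mathbb R)$, and*

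$$\widetilde p(\cdot,0)\to p(\cdot,0)=\nabla J_\delta(u_0)\quad\text{in }L^r(\mathbb R),\quad1\le r\le\infty,\quad\text{as }\Delta t=\lambda\Delta x\to0 .$$

*Proof* *The forward scheme.* By (4.7), the scheme (4.6) is monotone, so (A1) holds. For (A2), take $K\ge0$ and write $d_j^n=\overline u_{j+1}^n-\overline u_j^n$. Then $d_j^0\le K\Delta x$. Suppose that $d_j^n\le K\Delta x$ for all $j$. By convexity of $f$ and (4.7),

$$\begin{aligned}d_j^{n+1}&\le(1-\gamma)d_j^n+\tfrac12(\gamma-\lambda a_{j+1}^n)\,d_{j+1}^n+\tfrac12(\gamma+\lambda a_j^n)\,d_{j-1}^n\\&\le(1-\gamma)d_j^n+\big[\gamma-\tfrac\lambda2(a_{j+1}^n-a_j^n)\big]K\Delta x .\end{aligned}$$

If $d_j^n\ge0$, the bracket is at most $\gamma$. If $d_j^n<0$, it is at most $\gamma+\lambda M_1\le1$. Either way $d_j^{n+1}\le K\Delta x$, and (A2) holds with $\mu=K/\lambda^2$.

*Convergence.* Since $\widetilde u(\cdot,T)$ and $\widetilde u_d$ converge in $L^1_{\rm loc}$, we have $G_\Delta\to G$ uniformly on $[0,1]$. As $G$ is continuous and $\phi_\delta$ is Lipschitz, the Riemann sums in (4.5) converge uniformly to the Lipschitz function $p_T$. Hence Theorem 4.1 applies. Moreover, $p_j^n=0$ for $|x_j|>1+\delta/2+T/\lambda$. So $p$ has bounded support, and $\widetilde p(\cdot,0)\to p(\cdot,0)$ in every $L^r(\mathbb R)$.

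*The gradient.* Let $\|w_0\|_\infty\le1$, and let $u+w$ be the entropy solution with data $u_0+w_0$. By finite speed of propagation, we may assume that $w_0$ is supported in a fixed bounded interval containing the support of $p(\cdot,0)$. It then suffices to obtain a remainder $o(\kappa)$, where $\kappa=\|w_0\|_{L^1}$.

We have $\|w(\cdot,t)\|_{L^1}\le\kappa$, and hence $|\phi_\delta*w|\le\|\phi_\delta\|_\infty\kappa$. Since $\psi\in C^1$,

$$J_\delta(u_0+w_0)-J_\delta(u_0)=\int p_T(x)\,w(x,T)\,dx+o(\kappa). \tag{4.8}$$

Furthermore, $w_t+(\widehat vw)_x=0$ with $\widehat v=\int_0^1f'(u+sw)\,ds$. If $V$ and $M$ are the maxima of $|f'|$ and $f''$ over $|\xi|\le\|u_0\|_\infty+1$, then

$$|\widehat v|\le V,\qquad \widehat v_x\le\frac M{ct},\qquad \|\widehat v-v\|_{L^1(\mathbb R\times(0,T))}\le MT\kappa .$$

Fix $\tau\in(0,T)$. Let $\widehat p$ be the reversible solution on $[\tau,T]$ with velocity $\widehat v$ and data $p_T$, given by Lemma 2.1. Run (3.1) on $[\tau,T]$ with mesh ratio $1/(4V)$ and terminal values $p_T(x_j)$, taking for $a_j^n$ the space-time cell means of $\widehat v$. These means satisfy (3.3), and they satisfy (4.1) with $\alpha^n=M/(c\tau)$. They also converge to $\widehat v$ in $L^1_{\rm loc}$.

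We apply Lemma 4.1 once with $(\widehat v,\widehat p)$ and once with $(v,p)$, and let $\Delta x\to0$. The first application shows that the scheme converges to $\widehat p$, which therefore has bounded support. In the second, $L$ can be chosen independently of $R$, and we obtain

$$\|\widehat p(\cdot,\tau)-p(\cdot,\tau)\|_\infty\le C_\tau\sqrt\kappa$$

for all sufficiently small $\kappa$, with $C_\tau$ independent of $w_0$.

Now test the equation for $w$ with $\widehat p$ on $[\tau,T]$ and with $p$ on $[0,\tau]$. This gives

$$\int p_T\,w(x,T)\,dx-\int p(x,0)\,w_0\,dx=\int(\widehat p-p)(x,\tau)\,w(x,\tau)\,dx+\int_0^\tau\!\!\int(\widehat v-v)\,p_x\,w\,dx\,dt .$$

The right-hand side is at most $\big(C_\tau\sqrt\kappa+2V\|p_x\|_\infty\tau\big)\kappa$ in absolute value. Letting first $\kappa\to0$ and then $\tau\to0$, we see that it is $o(\kappa)$. Together with (4.8), this proves that $\nabla J_\delta(u_0)=p(\cdot,0)$. ∎

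*Remark 4.3* The CFL condition in [4, Theorem 5.2] is $\lambda M_1\le\min\{(1-\rho)\min(\gamma,2-2\gamma),1-\gamma\}$ with $\rho\in(0,1)$, and it implies (4.7). Three details of that statement have to be interpreted.

1. We take $\gamma$ to be a fixed parameter. The value given in [4, (5.10)] is at most $\lambda M_1$, and so it meets that CFL condition only when $M_1=0$.
2. The range of the sum in (4.5) is not specified in [4]. We use the nodes in $[0,1]$, to match the integral.
3. The kernel is written in [4] as $\phi_\delta(x-y)$, which agrees with (4.5) when $\phi_\delta$ is even. The convergence proof works for either orientation, but in general the gradient is given by the one in (4.5).
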